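# Admissibility of the Standard Variance Estimator for Batch Normalization under Arbitrarily Small Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization (BN) estimates the variances of $p$ channels from $n$ activations each. On clean Gaussian data, pooling across channels uniformly improves the standard estimator as soon as $p\ge2$. It has recently been claimed that one such improvement persists under additive sub-Gaussian attacks. We prove that none does. For $n\ge4$ and every attack budget $\varepsilon>0$, no function of the sample variances dominates the standard estimator. Neither does any estimator that uses the whole batch and never increases the Lipschitz constant of a channel. The same holds for $\ell_\infty$-bounded attacks. We then allow the attack a fraction $\eta$ of each channel's variance and find the exact point at which these improvements disappear. For Gaussian attacks it is $\eta=4(p-1)/((n-3)p+4)$, and for bounded attacks it solves an equation between two fractional moments. Below the Gaussian threshold, an explicit estimator attains the optimal constant in a uniform bound on the risk reduction, up to a factor $1+O(1/n)$.

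**Keywords:** Admissibility, Batch normalization, Gamma scale parameters, Stein shrinkage, Adversarial attacks

## 1. Introduction

A BN layer rescales each channel of a deep network by an estimate of its standard deviation (Ioffe and Szegedy, 2015). Many variances are estimated at once, so it is natural to share information between channels. Khoshsirat and Kambhamettu (2023) did this with the James–Stein (JS) formula and reported better accuracy.

Ivolgina, Fletcher and Vemuri (2025) replaced that formula by the estimator of Das Gupta (1986), which is designed for gamma variables. They also asked whether shrinkage remains uniformly beneficial when the activations are attacked. Their Theorem 3 asserts that Das Gupta's estimator dominates the standard one under sub-Gaussian perturbations, with no restriction on their size.

That assertion is incorrect, as a short calculation shows (Proposition 3). One might hope to repair it by assuming a small attack, or by choosing a better estimator. *We show that neither repair works, separately or together, and we determine exactly how the attack must be restricted before uniform improvement becomes possible again.* We consider only the variances, not the means.

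### 1.1 A Brief Note on Shrinkage of Scale Parameters

For one gamma observation, the best multiple of the observation is an admissible estimator of the scale under squared error (see Karlin, 1958). Berger (1980) found that admissibility fails for two or more scales. Das Gupta (1986) gave a simple improvement based on the geometric mean, and Dey and Gelfand (1987) developed a general class of improved scale estimators. Farrell, Klonecki and Zontek (1989) characterized the admissible linear estimators. A different improvement, due to Stein (1964), uses the sample mean and is available even for one normal variance.

These results assume a correctly specified model. Fathi et al. (2022) show that shrinkage of means tolerates many departures from normality. Kourouklis (2026) gives improvements for a single scale parameter that hold across scale mixtures. We know of no earlier result that locates the perturbation level at which Berger's phenomenon disappears.

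Our lower bounds use the method of Blyth (1951), in the integration-by-parts form of Brown and Hwang (1982). The critical dimension two appears for the same reason as in Brown (1971). The main new ingredients are a prior on attacks that lowers the effective dimension of the problem, and an estimator that matches the resulting bound exactly.

### 1.2 Relevance of Admissibility to BN

A BN layer does not know whether it is under attack, or in which channels. A guarantee for shrinkage should therefore hold for every permitted attack, including no attack. This is the comparison made by Ivolgina et al., and we adopt it. They also argue that larger variance estimates make the layer smoother. Our results show when these two benefits can be obtained together.

Section 2 gives the estimators. Section 3 states the results and sketches the proofs, Section 4 evaluates the thresholds, and Section 5 discusses Lipschitz constants. Complete proofs are in Appendix A.

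## 2. Variance Shrinkage Applied to BN

Throughout, $p\ge2$ is the number of channels and $n\ge4$ is the number of activations per channel. We observe
$$Z_{ij}=X_{ij}+Y_{ij},\qquad 1\le i\le p,\quad 1\le j\le n.$$
The $X_{ij}\sim N(\mu_i,\sigma_i^2)$ are independent, with unknown $\mu_i\in\mathbb R$ and $\sigma_i>0$. The attack $Y$ is independent of $X$. Put
$$S_i=\frac1n\sum_j(Z_{ij}-\bar Z_i)^2,\qquad \alpha=\frac{n-1}2,\qquad a=\alpha+1,\qquad \beta_i=\frac{2\sigma_i^2}{n}.$$
Without an attack, $S_i\sim\mathrm{Gamma}(\alpha,\beta_i)$. The risk of an estimator is $R(\hat\beta)=\mathbb E\|\hat\beta-\beta\|^2$. It depends on $\mu$, $\sigma$ and the law of $Y$.

> **Three Estimators of the Scale Vector**
>
> The standard estimator and Das Gupta's JS-type estimator are
> $$\hat\beta^0_i=\frac{S_i}{a},\qquad \hat\beta^{\rm JS}_i=\frac{S_i}{a}+cV,\qquad V=\Big(\prod_l S_l\Big)^{1/p}.$$
> We will also use
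> $$\hat\beta^{\rm H}_i=\frac{S_i}{a}+c\,\frac{\Psi(S)}{S_i}\Big(\alpha-1+\frac{2\Psi(S)}{S_i^2}\Big),\qquad \Psi(s)=\Big(\sum_l s_l^{-2}\Big)^{-1}.$$

The last estimator is a variant of the inverse-square correction of Berger (1980). What is new here is its behavior under attack and its optimality.

Call an estimator *shift-invariant* if it is unchanged when a constant is added to all entries of any one channel. Every function of $S$ is shift-invariant. This includes the JS, Lasso and Ridge variance corrections compared by Ivolgina et al. Call an estimator *inflating* if $\hat\beta_i\ge\hat\beta_i^0$ for all $i$ and all data. An inflating estimator may depend on the entire batch in any way.

## 3. Admissibility in the Presence of Adversarial Attacks

An attack model specifies the permitted laws of $Y$ for each $\sigma$. An estimator *dominates* $\hat\beta^0$ if its risk is no larger for all $\mu$, $\sigma$ and permitted attacks, and is smaller in at least one case. Estimators may depend on the budgets that define the model. As in Ivolgina et al., $Y\sim\mathrm{SG}(s)$ means that $\mathbb Ee^{\langle v,Y\rangle}\le e^{s\|v\|^2/2}$ for all $v$.

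### 3.1 Admissibility under Arbitrarily Small Perturbations

Our first main result holds for every positive budget and any number of channels.

> **No Uniform Improvement Survives an Absolute Budget**
>
> **Theorem 1.** Let $\varepsilon>0$. Permit either all attacks with independent entries $Y_{ij}\sim\mathrm{SG}(2\varepsilon^2)$, or all mean-zero attacks with $\max_{ij}|Y_{ij}|\le\varepsilon$. Suppose that $\hat\beta$ is shift-invariant or inflating, and that $R(\hat\beta)\le R(\hat\beta^0)$ throughout the model. Then $\hat\beta=\hat\beta^0$ almost everywhere.

Since $Z$ always has a density, no such estimator dominates $\hat\beta^0$.

*Sketch of the Proof.* On clean data, $\hat\beta^0$ is generalized Bayes for the prior $\prod_i r_i\,dr_i$, where $r_i=1/\beta_i$. This prior has dimension $2p$, and improvement is possible because $2p>2$. The adversary attacks only channels of very small variance, for which a budget $\varepsilon$ is ample. The upward bias in those channels can be offset exactly by changing the factor $r_i$ to $r_i^{d-1}$ for large $r_i$, with $d<2$. The same estimator is then generalized Bayes for a prior of dimension $pd$. At $pd=2$, logarithmic cutoffs of this prior prove admissibility. ∎

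### 3.2 The Exact Threshold under Relative Perturbations

Theorem 1 suggests measuring the attack against the variance of the channel it perturbs. For $\eta\ge0$ and $0<\varepsilon\le\infty$, define two models.

- **Gaussian attacks, $\mathcal G(\eta,\varepsilon)$.** The $Y_{ij}\sim N(0,\tau_i^2)$ are independent, with $\tau_i^2\le\min(\eta\sigma_i^2,\varepsilon^2)$.
- **Bounded attacks, $\mathcal B(\eta,\varepsilon)$.** The attack has mean zero and arbitrary dependence between entries. Almost surely, $|Y_{ij}|\le\varepsilon$ and $\frac1{n-1}\sum_j(Y_{ij}-\bar Y_i)^2\le\eta\sigma_i^2$ in every channel.

Let $U$ have the law of $S_i/\beta_i$ when the relative budget is fully used:
$$U\sim\tfrac{1+\eta}2\,\chi^2_{n-1}\ \text{ in }\mathcal G,\qquad U\sim\tfrac12\,\chi^2_{n-1}\big((n-1)\eta\big)\ \text{ in }\mathcal B .$$
Here $\chi^2_m(\delta)$ is noncentral chi-squared with mean $m+\delta$.

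> **A Moment Criterion for Admissibility**
>
> **Theorem 2.** Consider either $\mathcal G(\eta,\varepsilon)$ or $\mathcal B(\eta,\varepsilon)$, and the condition
> $$\mathbb E\,U^{2/p}\ \ge\ a\,\mathbb E\,U^{2/p-1}.\tag{1}$$
>
> (a) If (1) holds, every shift-invariant or inflating estimator whose risk never exceeds that of $\hat\beta^0$ equals $\hat\beta^0$ almost everywhere.
>
> (b) If (1) fails, some inflating function of $S$ has strictly smaller risk than $\hat\beta^0$ throughout the model.
>
> (c) Condition (1) is equivalent to $\eta\ge\eta_{\mathcal G}$ in $\mathcal G$ and to $\eta\ge\eta_{\mathcal B}$ in $\mathcal B$, where
> $$\frac{4(p-1)}{(n-1)p}\ \le\ \eta_{\mathcal B}\ \le\ \eta_{\mathcal G}=\frac{4(p-1)}{(n-3)p+4}.$$

Neither threshold depends on $\varepsilon$. Both stay below $4/(n-3)$, however many channels are pooled.

*Sketch of the Proof.* The exponent $d$ in the previous sketch solves $\mathbb EU^d=a\,\mathbb EU^{d-1}$, so (1) says that $pd\le2$. Bounded attacks take $S_i$ outside the gamma family. We return to that family by stopping a Brownian motion at a square-root boundary and summing a renewal series. For the converse, we smooth $\Psi$ with a kernel built from the law of $U$. Euler's identity and a likelihood-ratio inequality then bound the linear term of the risk difference by a positive multiple of $2-pd$, for all attacks at once. ∎

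The geometric-mean correction fails at less than half of the Gaussian threshold.

**Proposition 3.** *In $\mathcal G(\eta,\varepsilon)$, some choice of $c$ makes $\hat\beta^{\rm JS}$ dominate $\hat\beta^0$ if and only if*
$$\eta<\eta_{\rm JS}=\frac{2(p-1)}{(n-1)p+2}.$$

**Remark.** This contradicts Theorem 3 of Ivolgina et al. Their argument for $c>0$ arrives at a condition of the form $c<A$ and then replaces $A$ by an upper bound. That step does not preserve sufficiency.

### 3.3 The Best Guaranteed Improvement below the Threshold

We also consider the model $\mathcal S(\eta)$, in which the vector $(Y_{ij}/\sigma_i)\in\mathbb R^{np}$ is $\mathrm{SG}(\eta)$. It contains $\mathcal G(\eta,\varepsilon)$ and all attacks with independent $\mathrm{SG}(\eta\sigma_i^2)$ entries. For $n\ge6$, put
$$\kappa=2(p-1)-ap\tilde\eta,\qquad 
\tilde\eta=\begin{cases}\eta/(1+\eta)&\text{in }\mathcal G,\\ \eta&\text{in }\mathcal B,\\ \alpha\eta/\big((\alpha-2)(1-\eta)\big)&\text{in }\mathcal S,\text{ with }\eta<1.\end{cases}$$

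> **An Explicit Estimator and a Matching Bound**
>
> **Theorem 4.** Let $n\ge6$.
>
> (a) In each of the three models, if $\kappa>0$ and $c=\kappa/a^3$, then throughout the model
> $$R(\hat\beta^0)-R(\hat\beta^{\rm H})\ \ge\ \frac{(\alpha-1)(\alpha-2)}{a^2}\cdot\frac{\kappa^2}{a^2}\,\Psi(\beta).$$
>
> (b) In $\mathcal G$, we have $\kappa>0$ exactly when $\eta<\eta_{\mathcal G}$. In that case, if any estimator satisfies $R(\hat\beta^0)-R(\hat\beta)\ge C_*\Psi(\beta)$ throughout the model, then
> $$C_*\le(1+\eta)^2\,\frac{\kappa^2}{a^2}.$$
> The constant in (a) is at least $1-18/(n+1)$ times this bound.
>
> (c) In $\mathcal S$, we have $\kappa>0$ whenever $n\ge17$ and $\eta\le\eta_-=\dfrac{4(p-1)}{(n+11)p}$.

Part (b) places no restriction on the estimator, and it includes the clean case $\eta=0$. Part (c) and Theorem 2 put the threshold for general sub-Gaussian attacks between $\eta_-$ and $\eta_{\mathcal G}$. It therefore equals $\frac{4(p-1)}{np}(1+O(1/n))$, uniformly in $p$.

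*Sketch of the Proof.* Integration by parts expresses the effect of an attack through its energy, averaged with weight $\Psi(S)$. This weight changes slowly with the attack, so an exponential moment controls the average. For (b), the prior used for Theorem 1 turns any guaranteed improvement into a Hardy inequality in dimension $pd=\kappa+2$. The best constant in that inequality is $\kappa^2/4$. ∎

## 4. Numerical Illustration

Table 1 evaluates the closed-form thresholds for three layer shapes at batch size 32. No networks were trained. Each entry is $\sqrt\eta$, the scale of the attack relative to the channel's standard deviation.

| Feature map | $n$ | $p$ | $\sqrt{\eta_{\rm JS}}$ | $\sqrt{\eta_-}$ | $\sqrt{\eta_{\mathcal G}}$ |
|---|---|---|---|---|---|
| $1\times1$ | 32 | 128 | 25.3% | 30.4% | 37.0% |
| $4\times4$ | 512 | 512 | 6.25% | 8.74% | 8.86% |
| $32\times32$ | 32768 | 64 | 0.775% | 1.096% | 1.096% |

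*Table 1. The geometric-mean correction fails from $\eta_{\rm JS}$ on. The estimator $\hat\beta^{\rm H}$ dominates under all sub-Gaussian attacks up to $\eta_-$. No shift-invariant or inflating estimator dominates from $\eta_{\mathcal G}$ on.*

## 5. Discussion and Conclusion

With its statistics frozen, channel $i$ of a BN layer has Lipschitz constant $|\gamma_i|(n\hat\beta_i/2+\epsilon_0)^{-1/2}$. Here $\gamma_i\neq0$ is the learned scale and $\epsilon_0$ is the numerical stabilizer. An estimator is therefore inflating exactly when it never gives a channel a larger Lipschitz constant than $\hat\beta^0$ does.

Below the threshold, Theorem 2(b) provides both dominance and smaller Lipschitz constants. From the threshold on, a dominating estimator must use the sample means and must sometimes increase a Lipschitz constant. Such estimators do exist, because the argument of Stein (1964) extends to attacked data.

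**Proposition 5.** *For every attack independent of $X$ with finite fourth moments, the estimator*
$$\hat\beta_i=\min\Big\{\frac{S_i}{a},\ \frac{S_i+\bar Z_i^2}{a+1/2}\Big\}$$
*has strictly smaller risk than $\hat\beta^0$.*

The hypothesis "shift-invariant or inflating" in Theorems 1 and 2 therefore cannot be removed.

In summary, pooling sample variances is uniformly beneficial only while the attack has less than about a fraction $4(p-1)/(np)$ of the channel variances. The threshold is exact for Gaussian and bounded attacks, and is determined up to a factor $1+O(1/n)$ for sub-Gaussian attacks. Our positive results assume attacks independent of the data. All results concern squared error for the variances, so they do not contradict the accuracy gains observed by Ivolgina et al.

## Appendix A. Detailed Proofs

We write $R_0=R(\hat\beta^0)$. For $\hat\beta=\hat\beta^0+g$ with finite risk $R$,
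$$R_0-R=-\mathbb E\|g\|^2-\frac2a\sum_i\mathbb E\big[(S_i-a\beta_i)g_i\big].\tag{2}$$

### A.1 The Exponent $d$ and Proof of Theorem 2(c)

Let $U_\lambda\sim\frac12\chi^2_{n-1}(2\lambda)$. This is a $\mathrm{Gamma}(\alpha+K,1)$ variable with $K\sim\mathrm{Poisson}(\lambda)$. Its density is $u^{\alpha-1}e^{-u}J_\lambda(u)$ and its moments are $M_\lambda(z)=\mathbb EU_\lambda^z$, where
$$J_\lambda(u)=e^{-\lambda}\sum_{j\ge0}\frac{(\lambda u)^j}{j!\,\Gamma(\alpha+j)},\qquad M_\lambda(z)=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}\frac{\Gamma(\alpha+j+z)}{\Gamma(\alpha+j)}\quad(\Re z>-\alpha).\tag{3}$$
Comparing coefficients shows that $J_\lambda'\le(\lambda/\alpha)J_\lambda$. It also gives the familiar fact that $J_\lambda/J_{\lambda'}$ is strictly increasing when $\lambda>\lambda'$.

Given $Y$, the $S_i$ are independent, with
$$S_i\sim\beta_iU_{\Lambda_i},\qquad \Lambda_i=\frac1{2\sigma_i^2}\sum_j(Y_{ij}-\bar Y_i)^2 .$$
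In $\mathcal B$ we have $\Lambda_i\le\alpha\eta$ and $U\sim U_{\alpha\eta}$. In $\mathcal G$, without conditioning, the $S_i$ are independent gamma variables with scales in $[\beta_i,(1+\eta)\beta_i]$, and $U\sim(1+\eta)U_0$.

Put $M(z)=\mathbb EU^z$. For real $z>1-\alpha$, the ratio $M(z)/M(z-1)$ is the mean of $U$ after tilting its law by $u^{z-1}$. It is continuous, and by monotonicity of likelihood ratios it is strictly increasing in both $z$ and $\eta$. It tends to $0$ as $z\downarrow1-\alpha$, and it equals $a$ at $z=2$, $\eta=0$. Hence there is a unique $d\in(1-\alpha,2]$ such that
$$M(d)=aM(d-1),\tag{4}$$
and (1) is equivalent to $pd\le2$.

In $\mathcal G$ the ratio is $(1+\eta)(\alpha+z-1)$. Thus $d=2-a\eta/(1+\eta)$, which gives the formula for $\eta_{\mathcal G}$.

In $\mathcal B$, take $z=2/p\le1$ and $\lambda=\alpha\eta$. Let $w_j$ be the $j$th term of $M_\lambda(z-1)$ in (3). Then
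$$M(z)=\sum_j(\alpha+z-1+j)w_j,\qquad \sum_j jw_j=\lambda\sum_j\frac{\alpha+j+z-1}{\alpha+j}\,w_j .$$
The last fraction lies between $(\alpha+z-1)/\alpha$ and $1$. Therefore
$$(1+\eta)(\alpha+z-1)\le \frac{M(z)}{M(z-1)}\le\alpha+z-1+\alpha\eta .$$
So the ratio reaches $a$ at a unique value $\eta_{\mathcal B}$, which lies in the stated interval. ∎

### A.2 A Mixing Identity

**Lemma 6.** *In $\mathcal G$ or $\mathcal B$, suppose that $d>0$. There is a finite positive measure $\nu$ on $(0,1]$ such that, for all bounded measurable $h$,*
$$\int\mathbb E\big[t(U-a)\,h(tU)\big]\,\nu(dt)=\mathbb E\big[(U_0-(\alpha-1+d))\,h(U_0)\big],\tag{5}$$
*and, for all measurable $h\ge0$,*
$$\int\mathbb E\,h(tU)\,\nu(dt)\ge\mathbb E\,h(U_0).\tag{6}$$

*Proof.* In $\mathcal G$, take the unit mass at $1/(1+\eta)$ and use $a/(1+\eta)=\alpha-1+d$. This also covers $\eta=0$. It remains to treat $\mathcal B$ with $\lambda=\alpha\eta>0$. For a measure $\omega$ on $(0,1]$, write $\hat\omega(z)=\int t^z\,\omega(dt)$.

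*Step 1: a factorization.* We use a square-root boundary, in the spirit of Shepp (1967). For $0\le x<\lambda$, start a Brownian motion $B$ in $\mathbb R^{n-1}$ at a point of squared norm $2x$. Let $\tau$ be the first time $t$ at which $\|B_t\|^2=2\lambda(1-t)$. Since $B_1\ne0$ almost surely, $\tau<1$. Put $T_x=1-\tau$.

Given the path up to time $\tau$, we have $B_1\sim N(B_\tau,T_xI)$ and $\|B_\tau\|^2/T_x=2\lambda$. Hence $\|B_1\|^2/(2T_x)$ has the law of $U$ and is independent of $T_x$. Since $\|B_1\|^2/2\sim U_x$,
$$M_x(z)=M(z)\,\mathbb ET_x^z\qquad(\Re z\ge0).\tag{7}$$

*Step 2: a renewal equation.* Integrating (3) term by term gives, for $\Re z\ge0$,
$$(\alpha+z-1)M(z-1)=M(z)-\int_0^\lambda(x/\lambda)^{\alpha-1}e^{x-\lambda}M_x(z)\,dx .$$
By (7), the right side is $M(z)(1-\hat\omega(z))$, where $\omega$ is the finite positive measure
$$\omega=\int_0^\lambda(x/\lambda)^{\alpha-1}e^{x-\lambda}\,\mathrm{Law}(T_x)\,dx .$$
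Consequently
$$M(z)-aM(z-1)=\frac{M(z)}{\alpha+z-1}\,\big[z-2+a\hat\omega(z)\big].$$
By (4), the bracket vanishes at $z=d$. Define a positive measure on $(0,1)$ by
$$\rho(ds)=a\,s^{-d-1}\Big(\int_{(0,s]}t^d\,\omega(dt)\Big)ds .$$
By Fubini's theorem, $\rho$ is finite and $(z-d)\hat\rho(z)=a(\hat\omega(d)-\hat\omega(z))$. Thus
$$M(z)-aM(z-1)=\frac{M(z)}{\alpha+z-1}\,(z-d)\big(1-\hat\rho(z)\big).\tag{8}$$
At $z=0$ the left side is negative, because $1-\alpha<0<d$. Hence $\rho$ has total mass less than one.

*Step 3: the measure.* With $*$ denoting multiplicative convolution, set
$$\nu=\mathrm{Law}(T_0)*\sum_{j\ge0}\rho^{*j}.$$
This is a finite positive measure on $(0,1]$. Its term $j=0$ gives (6), by Step 1. By (7) and (8),
$$\hat\nu(z)\big(M(z)-aM(z-1)\big)=\frac{(z-d)M_0(z)}{\alpha+z-1}=M_0(z)-(\alpha-1+d)M_0(z-1).$$
On the line $\Re z=1$, this is (5) for $h(u)=u^{i\xi}$, $\xi\in\mathbb R$. Both sides of (5) integrate $h$ against finite signed measures. Uniqueness of the Fourier transform in $\log u$ shows that these measures agree. ∎

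### A.3 A Prior on Parameters and Attacks

Fix $\mathcal G$ or $\mathcal B$ with $d>0$. In $\mathcal G$, the *full attack* on channel $i$ is the one with $\tau_i^2=\eta\sigma_i^2$. In $\mathcal B$ it is $(Y_{ij})_j=\sigma_i\sqrt{(n-1)\eta}\,e_i$, where $e_i$ is uniform on the unit sphere orthogonal to $(1,\dots,1)$. The full attack respects the budget $\varepsilon$ when $\beta_i$ is small enough. After a change of units, we may assume that it does so whenever $\beta_i\le1$.

For $b>0$, put $d(b)=d$ if $b\le1$ and $d(b)=2$ if $b>1$. Let $w(b)=b^{-1-d(b)}$, and let $f_b$ be the $\mathrm{Gamma}(\alpha,b)$ density. The function $w$ is continuous, and for $b\ne1$,
$$\partial_b\big[b^2w(b)f_b(s)\big]=w(b)\big[s-(\alpha-1+d(b))\,b\big]f_b(s).\tag{9}$$

Let $\chi\ge0$ be Lipschitz with compact support in $(0,\infty)^p$. Let $\bar b$ bound all coordinates on its support. We define a finite prior measure $\Pi$. First give a latent vector $b$ the measure $\chi(b)^2\prod_iw(b_i)\,db$. Then treat the channels independently, as follows.

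1. If $b_i>1$, set $\beta_i=b_i$ and do not attack.
2. If $b_i\le1$, set $\beta_i=t_ib_i$, where $t_i$ has measure $\nu$, and apply the full attack.
3. Draw $\mu_i\sim N(0,\bar b-v_i)$, where $v_i\le b_i/2$ is the variance of $\bar Z_i$ given the parameters and the law of the attack.

Write the data as $(S,A)$. Here $A$ lists the sample means and the directions of the centered channel vectors. Under $\Pi$, the sample means are $N(0,\bar b)$ and the directions are uniform. They are independent of each other and of $(b,\beta,S)$. Denote the law of $A$ by $P$.

Let $q_{b_i}$ be the unnormalized density of $S_i$ given $b_i$. By (6), $q_{b_i}\ge f_{b_i}$. Its mass is at most $|\nu|$, the total mass of $\nu$, which is at least one. Define
$$dm=\prod_iw(b_i)q_{b_i}(s_i)\;db\,ds\,dP,\qquad \theta_i=\frac{f_{b_i}(s_i)}{q_{b_i}(s_i)}\in(0,1].$$
In the coordinates $r_i=1/b_i$, the energy of $\chi$ is
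$$\mathcal E(\chi):=\int\sum_i(b_i^2\partial_{b_i}\chi)^2\prod_lw(b_l)\,db=\int\|\nabla_r\chi\|^2\prod_l\min(r_l,\,r_l^{d-1})\,dr.\tag{10}$$

**Lemma 7.** *Suppose that $\hat\beta=\hat\beta^0+g$ satisfies $R\le R_0$ throughout the model. Then $I=\int\chi^2\|g\|^2dm$ is finite, and*
$$0\le\int(R_0-R)\,d\Pi=-I+\frac4a\sum_i\int\chi\,(b_i^2\partial_{b_i}\chi)\,\theta_i\,g_i\,dm\le-I+\frac4a\sqrt{|\nu|^p\,I\,\mathcal E(\chi)}.\tag{11}$$

*Proof.* We have $\mathbb E\|g\|^2\le2R+2R_0\le4R_0$, and $R_0$ is bounded on the support of $\Pi$. So $I<\infty$. The integrals below converge absolutely, by the Cauchy–Schwarz inequality and $f_b\le q_b$.

Integrate (2) against $\Pi$. In the $i$th cross term, integrate out $t_i$ using the equality of signed measures in (5). This replaces $s_i-a\beta_i$, together with the density of $S_i$, by
$$\big[s_i-(\alpha-1+d(b_i))\,b_i\big]f_{b_i}(s_i).$$
For $b_i>1$ the same expression holds directly. By (9), integration by parts in $b_i$ now gives
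$$\int\mathbb E\big[(S_i-a\beta_i)g_i\big]\,d\Pi=-2\int\chi\,(b_i^2\partial_{b_i}\chi)\,\theta_i\,g_i\,dm .$$
This proves the equality in (11). The last inequality is Cauchy–Schwarz. ∎

### A.4 Proofs of Theorem 2(a) and Theorem 1

The models increase with $\eta$, so we may take $\eta$ equal to the threshold. Then $d=2/p$. For $L,L'\ge1$, define
$$\phi_L(x)=\min\big\{1,\,(2-L^{-1}\log x)_+\big\},\qquad \psi_{L'}(b)=\prod_i\phi_{L'}(b_i),\qquad \chi=\phi_L(\|r\|)\,\psi_{L'}(b).$$

For the first factor of $\chi$, bound the weight in (10) by $\prod_l r_l^{d-1}$ and use polar coordinates. The angular integral is finite because $d>0$. Since $pd=2$,
$$\mathcal E\big(\phi_L(\|r\|)\big)\le\frac C{L^2}\int_{e^L}^{e^{2L}}x^{pd-3}\,dx=\frac CL.\tag{12}$$
For the second factor, bound the weight by $\prod_l r_l$. For every $T<\infty$,
$$\int_{\|r\|\le T}\|\nabla_r\psi_{L'}\|^2\prod_lr_l\,dr\le\frac{C_T}{L'^2}\int_{e^{-2L'}}^{e^{-L'}}\frac{dx}{x}=\frac{C_T}{L'}.\tag{13}$$

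*Shift-invariant estimators.* Here $g$ does not depend on the sample means, so $I$ does not depend on $\bar b$. By (11), $I\le16|\nu|^p\mathcal E(\chi)/a^2$. Let $L'\to\infty$ and then $L\to\infty$. By (12) and (13), the energy tends to zero, while $\chi\uparrow1$. Hence $\int\|g\|^2dm=0$.

*Inflating estimators.* Fix $L'=1$ and $\bar b=e^2$. Since $g_i\ge0$ and $\partial_{b_i}\psi_1\le0$, the terms of (11) in which the derivative falls on $\psi_1$ are nonpositive. Discard them before applying Cauchy–Schwarz. Then (12) gives $I\le16|\nu|^pC/(a^2L)$. Letting $L\to\infty$ yields $\int\psi_1^2\|g\|^2dm=0$.

For each fixed $b$, the measure of the data under $m$ is equivalent to Lebesgue measure. So $g=0$ almost everywhere in both cases, which proves Theorem 2(a).

The two models of Theorem 1 contain $\mathcal G(\eta_{\mathcal G},\varepsilon)$ and $\mathcal B(\eta_{\mathcal B},\varepsilon)$, respectively. Theorem 1 follows. ∎

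### A.5 Proof of Theorem 2(b)

Now $pd>2$. Let $f$ be the density of $U$, and put
$$k(t)=t^{-d-1}\int_t^\infty(u-a)\,u^{d-1}f(u)\,du .$$
The integrand changes sign once, and its integral over $(0,\infty)$ is zero by (4). Hence $k>0$, and $k(t)=O(t^{\alpha-2})$ near zero. Also $k$ decays exponentially at infinity. Since $\alpha>1$, the kernel $k$ is integrable and has all positive moments.

Let $\varphi$ be a $C^1$ function with $|\varphi(t)|+|t\varphi'(t)|\le Ct^2$. Integration by parts gives
$$\mathbb E\big[(1-a/U)\,\varphi(U)\big]=\int_0^\infty\big(t\varphi'(t)-d\,\varphi(t)\big)\,k(t)\,dt.\tag{14}$$

Writing $s\circ t$ for the coordinatewise product, define
$$h_i(s)=\frac1{s_i}\int\Psi(s\circ t)\,f(t_i)\prod_{l\ne i}k(t_l)\,dt,\qquad \Phi(s)=\int\Psi(s\circ t)\prod_lk(t_l)\,dt .$$
The ratio $\Psi(s\circ t)/\Psi(s)$ lies between $\min_lt_l^2$ and $\max_lt_l^2$. So $0<h_i\le C\Psi/s_i$ and $\Psi\le C\Phi$. Since $\sum_i\Psi^2/s_i^2=\Psi$, we obtain $\|h\|^2\le C_1\Phi$, with $C_1$ depending only on $n$, $p$, $\eta$ and the model.

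Fix any permitted attack. In $\mathcal B$, condition on $Y$. The channels are then independent. The variable $U'=S_i/\beta_i$ has a density $\tilde f$ such that $f/\tilde f$ is nondecreasing. Take $U$ independent of $S$. For $\varphi\ge0$ as above, symmetrization gives
$$\mathbb E\Big[\varphi(UU')\Big(\frac1{U'}-\frac1U\Big)\Big]=\iint_{u>v}\varphi(uv)\Big(\frac1v-\frac1u\Big)\big(f(u)\tilde f(v)-f(v)\tilde f(u)\big)\,du\,dv\ \ge0.\tag{15}$$

With the other channels fixed, $S_ih_i(S)=\mathbb E[\varphi(UU')\mid U']$, where
$$\varphi(x)=\int\Psi(S_1t_1,\dots,\beta_ix,\dots,S_pt_p)\prod_{l\ne i}k(t_l)\,dt_l$$
and $\beta_ix$ is in position $i$. This function satisfies the growth condition, because $\Psi\le s_i^2$ and $0\le s_i\partial_i\Psi\le2\Psi$. Apply (15) and then (14):
$$\begin{aligned}\mathbb E\big[(S_i-a\beta_i)h_i(S)\big]&=\mathbb E\big[(1-a/U')\varphi(UU')\big]\le\mathbb E\big[(1-a/U)\varphi(UU')\big]\\&=\mathbb E\int(t_i\partial_{t_i}-d)\big[\Psi(S\circ t)\big]\prod_lk(t_l)\,dt .\end{aligned}$$

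The function $\Psi$ is homogeneous of degree two. By Euler's identity, the right sides sum over $i$ to $(2-pd)\,\mathbb E\Phi(S)$. For $\hat\beta=\hat\beta^0+ch$ with $c>0$, equation (2) therefore gives
$$R_0-R\ge c\Big(\frac{2(pd-2)}a-cC_1\Big)\,\mathbb E\Phi(S).$$
With $c=(pd-2)/(aC_1)$, this is positive for all parameters and attacks. ∎

### A.6 Proof of Theorem 4

**Part (a).** Write $\hat\beta^{\rm H}=\hat\beta^0+ch$, where now $h_i=s_i^{1-\alpha}\,\partial_i(s_i^{\alpha-1}\Psi)$. From $\Psi\le s_i^2$ and homogeneity,
$$\|h\|^2\le a^2\Psi,\qquad \sum_is_ih_i=\big(pa-2(p-1)\big)\Psi.\tag{16}$$
We claim that in each model
$$\sum_i\beta_i\,\mathbb Eh_i(S)\ge p(1-\tilde\eta)\,\mathbb E\Psi(S).\tag{17}$$

*Gaussian attacks.* Here $S_i\sim\mathrm{Gamma}(\alpha,b_i)$ with $b_i\le(1+\eta)\beta_i$. Integration by parts gives $b_i\mathbb Eh_i=\mathbb E\Psi$, and (17) follows.

*Bounded attacks.* For any attack, put $\bar\Psi=\mathbb E[\Psi(S)\mid Y]$. Integration by parts against the density in (3) gives
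$$\beta_i\,\mathbb E[h_i\mid Y]=\mathbb E\Big[\Psi(S)\Big(1-\frac{J'_{\Lambda_i}}{J_{\Lambda_i}}(S_i/\beta_i)\Big)\,\Big|\,Y\Big]\ge\Big(1-\frac{\Lambda_i}\alpha\Big)\bar\Psi.\tag{18}$$
In $\mathcal B$ we have $\Lambda_i\le\alpha\eta$, which proves (17).

*Sub-Gaussian attacks.* Put $\Lambda=\sum_i\Lambda_i$, and let $\bar\Psi_0$ be the value of $\bar\Psi$ at $Y=0$. Since $\Psi$ increases in each coordinate, $\bar\Psi\ge\bar\Psi_0$.

On the other hand, $\Psi/s_i^2$ decreases in $s_i$, while $J_\lambda/J_0$ increases. These two functions are therefore negatively correlated under the law of $U_0$ tilted by $u^2$. It follows that raising one noncentrality from $0$ to $\lambda$ multiplies $\bar\Psi$ by at most
$$\frac{M_\lambda(2)}{M_0(2)}=1+\frac{2\lambda}\alpha+\frac{\lambda^2}{\alpha a}\le e^{2\lambda/\alpha}.$$
Let $Q$ be the law of $Y$ tilted by $\bar\Psi/\mathbb E\bar\Psi$. We have just shown that this density is at most $e^{2\Lambda/\alpha}$.

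Next, $\Lambda=\|y\|^2/2$, where $y$ is the orthogonal projection of $(Y_{ij}/\sigma_i)$ onto a subspace of dimension $2\alpha p$. With $G$ an independent standard Gaussian vector in that subspace,
$$\mathbb Ee^{\Lambda}=\mathbb Ee^{\langle G,y\rangle}\le\mathbb Ee^{\eta\|G\|^2/2}=(1-\eta)^{-\alpha p}.$$
Jensen's inequality now gives
$$(1-2/\alpha)\,\mathbb E_Q\Lambda\le\log\mathbb E_Qe^{(1-2/\alpha)\Lambda}\le\log\mathbb Ee^\Lambda\le\frac{\alpha p\eta}{1-\eta}.$$
Thus $\mathbb E_Q\Lambda\le\alpha p\tilde\eta$. Summing (18) over $i$ and averaging over $Y$ proves (17).

Combining (2), (16) and (17), we get
$$R_0-R\ge c\Big(\frac{2\kappa}a-ca^2\Big)\mathbb E\Psi(S)=\frac{\kappa^2}{a^4}\,\mathbb E\Psi(S).$$
Finally, $S_i$ is stochastically at least $\beta_iU_0$. By Jensen's inequality,
$$\mathbb E\Psi(S)\ge\Big(\sum_i\mathbb ES_i^{-2}\Big)^{-1}\ge(\alpha-1)(\alpha-2)\,\Psi(\beta).$$

**Part (b).** In $\mathcal G$ we have $d=2-a\tilde\eta$, so $\kappa=pd-2$. This is positive exactly when $\eta<\eta_{\mathcal G}$.

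Assume $C_*>0$ and apply Lemma 7. Here $|\nu|=1$ and $\beta_i\ge b_i/(1+\eta)$, so $\Psi(\beta)\ge(1+\eta)^{-2}\|r\|^{-2}$. The right side of (11) is at most $4\mathcal E(\chi)/a^2$. Hence
$$\frac{C_*}{(1+\eta)^2}\int\frac{\chi^2}{\|r\|^2}\prod_l\min(r_l,r_l^{d-1})\,dr\le\frac4{a^2}\,\mathcal E(\chi).$$

Take $\chi=\phi(\|r\|/T)\,\psi_{L'}(b)$, with $0\le\phi\in C_c^1(0,\infty)$. By (13), letting $L'\to\infty$ removes the factor $\psi_{L'}$. Now replace $r$ by $Tr$ and divide by $T^{pd-2}$. The weights become $\min(T^{2-d}r_l,\,r_l^{d-1})$, which increase to $r_l^{d-1}$ as $T\to\infty$. In polar coordinates the limit reads
$$\frac{C_*}{(1+\eta)^2}\int_0^\infty\phi^2\,x^{\kappa-1}dx\le\frac4{a^2}\int_0^\infty\phi'^2\,x^{\kappa+1}dx .$$

Choose $\phi(x)=x^{-\kappa/2}\zeta(L^{-1}\log x)$, with a fixed nonzero $\zeta\ge0$ in $C_c^1(\mathbb R)$. The right integral divided by the left integral is $\kappa^2/4+O(L^{-2})$. Letting $L\to\infty$ proves the bound on $C_*$.

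Since $1+\eta\le a/(\alpha-1)$, the ratio of the constants in (a) and (b) is at least
$$(1-2/a)^3(1-3/a)\ge1-9/a=1-18/(n+1).$$

**Part (c).** Put $s=2(p-1)/p<2$. The hypothesis is $\eta\le s/(\alpha+6)$, so $\eta/(1-\eta)<s/(\alpha+4)$. For $\alpha\ge8$ we have $\alpha a\le(\alpha-2)(\alpha+4)$. Therefore $\tilde\eta<s/a$, which means $\kappa>0$. ∎

### A.7 Proofs of Propositions 3 and 5

*Proposition 3.* Under a Gaussian attack, $S_i\sim\mathrm{Gamma}(\alpha,b_i)$ with $\beta_i\le b_i\le(1+\eta)\beta_i$. Gamma moments give $\mathbb E[S_iV]=(\alpha+1/p)\,b_i\,\mathbb EV$. Thus
$$R(\hat\beta^{\rm JS})-R_0=pc^2\,\mathbb EV^2+2c\,\mathbb EV\sum_i\Big(\frac{\alpha+1/p}{a}\,b_i-\beta_i\Big).$$
If $c<0$, this is positive without any attack. If $c>0$ and $\eta\ge\eta_{\rm JS}$, take variances small enough to permit the full attack in every channel. Every summand is then nonnegative, so the difference is again positive.

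If $\eta<\eta_{\rm JS}$, the sum is at most $-\delta\sum_ib_i$ for a fixed $\delta>0$. Also $\mathbb EV^2/\mathbb EV$ is a constant multiple of $(\prod_ib_i)^{1/p}$, which is at most $\sum_ib_i/p$. So every sufficiently small $c>0$ gives dominance. ∎

*Proposition 5.* This is the proof of Stein (1964), with one more Poisson index. Condition on $Y$ and on the Poisson indices $K,K'$ of the noncentral variables $S_i$ and $\bar Z_i^2$. These variables are then independent gamma variables with scale $\beta_i$ and shapes $\alpha+K$ and $\frac12+K'$. Their sum $W$ is independent of $D=S_i/W$.

Given $D$, the risk of $tW$ is a strictly convex quadratic in $t$, minimized at
$$t=\frac1{a+\frac12+K+K'}\le\frac1{a+\frac12}.$$
The standard estimator uses $t=D/a$. Truncating this value at $1/(a+\frac12)$ strictly lowers the conditional risk whenever it changes the value, and that event has positive probability. ∎
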